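\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\e}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\qed}{\hfill\rule{.25cm}{.25cm}\medskip}

\begin{document}

\title{\textbf{The Cost of Finitely Many Orders in a\\ Dynamic Equilibrium Limit Order Book}}
\author{Claude}
\date{Autonomous unpublished manuscript}
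\maketitle

\begin{abstract}
In the equilibrium limit order book of Ma, Wang and Zhang, a market order becomes cheaper when it is split. The value $V$ of their execution problem therefore presupposes an unlimited number of orders. We determine what is lost when orders are scarce. Assume that the book is initially non-empty, and that the sellers' utility and the terminal penalty have continuous derivatives in the volume variable. Then the least expected cost is $V+R_*^2/(2n)+o(1/n)$ with at most $n$ orders, $V+\ell_*^2/(2n)+o(1/n)$ with at most $n$ orders on average, and $V+\ell_*\sqrt{2\e}+o(\sqrt\e)$ with a fee $\e$ per order. Here $\ell_*>0$ is the least expected length of nearly optimal strategies, in a metric defined by the book. The constant $R_*\ge\ell_*$ comes from a nonlinear expectation of the length process. We also show that every strategy which is optimal for the fee problem up to $o(\sqrt\e)$ obeys a square-root rule for most of its order sizes. The order flow may have any jump distribution, the price need not be Markovian, and no regularity of the value function is used.
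\end{abstract}

\noindent{\bf Keywords:} Limit order book, optimal execution, order splitting, fixed costs, singular control, randomized rounding.

\noindent{\it 2020 AMS Mathematics subject classification:} 91G15; 93E20, 49N25.

\section{Introduction}

A large purchase is usually carried out through many small orders, and the buyer has to decide how many to send and how large to make them. In order book models with an exogenous shape (see, e.g., \cite{AFS,OW}), two orders sent at the same instant cost as much as their sum \cite[Lemma 4.1]{FSU}. Splitting helps there only if the book is given time to recover.

The model of Ma, Wang and Zhang \cite{MWZ} is different. Its sellers return to equilibrium immediately after each trade, and the book is determined by their expected utility $U(x,q)$. Here $x$ is the fundamental price and $q$ is the volume on offer. As a result there are two prices for $\alpha$ shares:
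\begin{equation}\label{CD}
C(x,q,\alpha)=\alpha U(x,q-\alpha),\qquad D(x,q,\alpha)=\int_0^\alpha U(x,q-v)\,dv .
\end{equation}
A single order pays $C$. The smaller amount $D$ is the limit of what is paid by ever finer sequences of orders. It is shown in \cite[Theorem 4.2]{MWZ} that both lead to the same value $V$. The optimal strategy is then studied for the cost $D$, which can only be approximated in practice \cite[Remark 4.3]{MWZ}. That approximation is qualitative, as are the related results in \cite{BB,CJP}, and the sequel \cite{MN} is concerned with the origin of $U$. So we ask: \emph{how close to $V$ can a buyer come with $n$ orders?} To our knowledge not even the rate was known.

Our first objective is to answer this question with the exact constant. We measure a strategy by its \emph{length}, in which each purchased share counts with weight $|\pa_qU|^{1/2}$. Let $\ell_t$ be the length accumulated by time $t$. We assume that the book is initially non-empty, and that $U$ and the terminal penalty have continuous derivatives in the volume variable. We prove that the loss is asymptotic to $R_*^2/(2n)$, where $R_*>0$ is the least limiting value of
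\begin{equation}\label{Rintro}
R=\sup\Big\{\E\int_{[0,T)}\sqrt{M_t}\,d\ell_t:\ M\ge0\mbox{ is a martingale with mean }1\Big\}
\end{equation}
along minimizing sequences of the original problem. If only the expected number of orders is bounded, $R$ is replaced by the expected length. The expected length also governs the loss caused by a small fee per order. In general $R$ is neither the $L^1$ nor the $L^2$ norm of the total length, because a buyer with a fixed stock of orders must reserve some for liquidity that may never arrive.

Our second objective is to describe the good strategies. With a fee $\e$, we show that every strategy which is optimal up to $o(\sqrt\e)$ sends, for the most part, orders of size close to $2\sqrt{\e\mu}$. Here $\mu$ is the current density of the book at the best ask.

Several of these ideas have precedents. For a prescribed deterministic path, the formula ``squared length over $2n$'' is the law of Nulton, Salamon, Andresen and Anmin \cite{NSAA} for the dissipation in $n$ successive equilibrations (see also \cite{LS}). We borrow the notion of length from that literature. The square-root rule is a dynamic form of Harris' lot size formula \cite{Harris}. In finance, small fixed costs and discrete rebalancing have been analyzed for targets which are continuous It\^o processes (cf., e.g., \cite{AMS,CRT,GL}). The closest recent result on execution is due to Nutz and Voss \cite{NV}. They find the sharp order of the loss caused by a small penalty on the trading rate, in a generalized Obizhaeva--Wang model with quadratic cost and an explicit optimizer.

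In our problem there is no given target. An optimizer need not exist, and the cost is in general neither convex nor differentiable in the strategy. Rounding a strategy to lots of size $h$ moves the holdings by order $h$, which is the order of the term we wish to compute. The error persists in the book whenever other traders empty it. It can also push the state across a kink of the cost, and if the order flow has atoms, as it does for round lots, such kinks may be hit with positive probability. The main work is to construct a non-anticipating rounding which, outside a small event, is unbiased and crosses no kink. It is a dynamic variant of randomized rounding \cite{RT}, and its error estimate is uniform over all strategies.

The paper is organized as follows. In \S\ref{s-pre} we recall the model. In \S\ref{s-len} we introduce the length and prove the lower bounds. The rounding is carried out in \S\ref{s-imp}, and the expansions are derived in \S\ref{s-main}. In \S\ref{s-desc} we describe the nearly optimal strategies. Finally, \S\ref{s-ex} contains two explicit examples and a counterexample with a non-differentiable penalty.

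\section{Preliminaries}\label{s-pre}

We work on a filtered probability space $(\Omega,\cF,\FF,\PP)$ satisfying the usual conditions. We fix a horizon $T>0$, a target of $K>0$ shares, and an initial volume $q_0>0$. We write $\R_+=(0,\infty)$.

\medskip
\noindent{\bf 1. The Market.} The fundamental price is a process $X$. The net order flow of the other traders is $Y_t=\sum_{i\le N_t}\Lambda_i$, with jump times $\tau_1<\tau_2<\cdots$, and we put $\tau_0=0$. If $y$ shares are missing at time $T$, the buyer pays $g(X_T,y)$. We use the following assumptions, in which $L>0$ is a constant.

\begin{description}
\item[(H1)] $X$ is positive, continuous and adapted, and $\E\sup_{t\le T}X_t^2<\infty$. The process $Y$ is compound Poisson with respect to $\FF$, with intensity $\lambda>0$ and an arbitrary jump law $\nu$ on $\R\setminus\{0\}$.
\item[(H2)] $U:\R_+\times[0,\infty)\to\R_+$ and $\pa_qU$ are continuous, $U$ is convex in $q$, and $-L\le\pa_qU<0$.
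\item[(H3)] $g(x,0)=0$, $\pa_yg$ is continuous on $\R_+\times[0,K]$, and $U(x,0)\le\pa_yg(x,y)\le L(1+x)$.
\end{description}

\begin{rem}{\rm
These conditions hold in the setting of \cite{MWZ} as soon as $\pa_qU$ and $\pa_yg$ are continuous. In other respects they are weaker: $X$ need not be a diffusion or be independent of $Y$, and $g$ need not be convex. We shall use the standard fact that $\Lambda_i$ is independent of $\cF_{\tau_i-}$.
\qed}\end{rem}

\noindent{\bf 2. Strategies.} Let $\pi$ be adapted, left continuous and non-decreasing, with $\pi_0=0$ and $\pi_T\le K$. Put $\Delta\pi_t=\pi_{t+}-\pi_t$. The volume $Q$ of the book starts at $q_0$, decreases by the purchases, and jumps to $(Q_{\tau_i-}+\Lambda_i)^+$ at $\tau_i$.

It is convenient to work with $S:=Q+\pi$, which is constant on each \emph{epoch} $[\tau_i,\tau_{i+1}\wedge T)$, $0\le i\le N_T$. Denote its value there by $s_i$, and let $k_i:=\pi_{\tau_i\wedge T}$. Then
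\begin{equation}\label{dyn}
s_0=q_0,\qquad s_{i+1}=(s_i+\Lambda_{i+1})\vee k_{i+1}.
\end{equation}
The set $\sA$ of admissible strategies consists of those $\pi$ with $Q\ge0$, that is, $\pi\le S$. The number of orders $\#\pi$ is the number of jumps of $\pi$ if its path is a step function, and is $\infty$ otherwise.

\medskip
\noindent{\bf 3. Costs.} Let $\pi^c$ be the continuous part of $\pi$. As in \cite{MWZ}, the actual cost is
\[
J(\pi):=\E\Big\{\sum_{0\le t<T}C(X_t,Q_t,\Delta\pi_t)+\int_0^TU(X_t,Q_t)\,d\pi^c_t+g(X_T,K-\pi_T)\Big\},
\]
and $J^1(\pi)\le J(\pi)$ is the same expression with $D$ in place of $C$. We shall compare $V:=\inf_{\sA}J^1$ with
\begin{equation}\label{values}
V_n:=\inf_{\#\pi\le n\ \rm a.s.}J(\pi),\qquad
\bar V_n:=\inf_{\E\#\pi\le n}J(\pi),\qquad
V^\e:=\inf_{\pi}\big\{J(\pi)+\e\,\E\#\pi\big\},
\end{equation}
where $\pi$ ranges over $\sA$.

The following random quantities do not depend on the strategy. Put $G:=L(1+\sup_{t\le T}X_t)$, so that every realized cost lies in $[0,KG]$. All pairs of price and volume that can occur belong to the compact set
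\[
\cK:=X([0,T])\times\Big[0,\ q_0+\sum_{i\le N_T}|\Lambda_i|\Big].
\]
Let $\underline a:=\min_{\cK}|\pa_qU|^{1/2}>0$. Let $\varpi(\cdot)$ be the sum of the moduli of continuity of $\pa_qU$ on $\cK$ and of $\pa_yg(X_T,\cdot)$ on $[0,K]$. Since $\varpi\le L+G$, we have $\E\varpi(r)\to0$ as $r\downarrow0$.

\section{The Length of a Strategy}\label{s-len}

We parametrize a strategy $\pi\in\sA$ by shares rather than by time. For $y\in[0,K]$ define
\begin{equation}\label{theta}
\theta_y:=\inf\{t:\pi_t>y\}\wedge T,\qquad
a_y:=\big|\pa_qU(X_{\theta_y},S_{\theta_y}-y)\big|^{1/2}\ \mbox{ if }y<\pi_T,
\end{equation}
and $a_y:=0$ if $y\ge\pi_T$. Thus $\theta_y$ is the stopping time at which share $y$ is bought. It lies in epoch $i$ exactly when $k_i\le y<k_{i+1}$. Both $\theta$ and $a$ are right continuous and adapted to $(\cF_{\theta_y})_{y}$, and $a\le\sqrt L$. A change of variables, together with (\ref{CD}), gives
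\begin{equation}\label{J1}
J^1(\pi)=\E\Big\{\sum_{i=0}^{N_T}\int_{k_i}^{k_{i+1}}U(X_{\theta_y},s_i-y)\,dy+g(X_T,K-\pi_T)\Big\}.
\end{equation}

\begin{defn}
The length of $\pi$ is the random variable $\ell(\pi):=\int_0^Ka_y\,dy$. We also set
\[
R(\pi):=\sup_M\ \E\int_0^Ka_y\sqrt{M_{\theta_y}}\,dy,
\]
where $M$ runs over the non-negative c\`adl\`ag martingales on $[0,T]$ with mean $1$. A schedule for $\pi$ is an $(\cF_{\theta_y})_y$-progressively measurable process $\rho\ge0$ with $\int_0^K\rho_y\,dy<\infty$, a.s.
\end{defn}

A schedule is to be read as a number of orders per share, up to scaling. We agree that $a^2/\rho=0$ where $a=0$. The next result explains the role of $R$. It is an instance of the convex duality familiar from optimal consumption (cf. \cite{KZ}), and we give a direct proof.

\begin{prop}\label{p-dual}
Assume (H1) and (H2). For every $\pi\in\sA$,
\begin{equation}\label{dual}
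R(\pi)^2=\inf\Big\{\E\int_0^K\frac{a_y^2}{\rho_y}\,dy:\ \rho\mbox{ is a schedule, }\int_0^K\rho_y\,dy\le1\mbox{ a.s.}\Big\}.
\end{equation}
In particular, $\E[\ell(\pi)^2]\le R(\pi)^2\le LK^2$.
\end{prop}

\pf Denote the infimum by $\Gamma$. For $\rho$ and $M$ as above, optional sampling gives $\E\int M_{\theta_y}\rho_y\,dy=\E[M_T\int\rho_y\,dy]\le1$. So $R^2\le\Gamma$ by the Cauchy--Schwarz inequality.

Conversely, let $0<c<1\wedge K^{-1}$. The schedules with values in $[c,1/c]$ form a weakly compact convex subset of $L^2(\PP\otimes dy)$. For such $\rho$ and for bounded $\cF_T$-measurable $Z\ge0$, put
\[
F(\rho,Z):=\E\Big\{\int_0^K\frac{a_y^2}{\rho_y}\,dy+Z\Big(\int_0^K\rho_y\,dy-1\Big)\Big\}.
\]
This function is convex and weakly lower semicontinuous in $\rho$, and affine and continuous in $Z$. By the minimax theorem \cite{Sion}, $\Gamma\le\min_\rho\sup_ZF=\sup_Z\min_\rho F$.

Given $Z$, let $M_t=\E[Z|\cF_t]$. Take for $\rho_y$ the point of $[c,1/c]$ nearest to $a_y/\sqrt{M_{\theta_y}}$, or $1/c$ if $M_{\theta_y}=0$. Then $a^2/\rho\le a\sqrt{M_\theta}+ca^2$ and $M_\theta\rho\le a\sqrt{M_\theta}+cM_\theta$. Hence
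\[
F(\rho,Z)\le2R\sqrt{\E Z}-(1-cK)\E Z+cLK\le\frac{R^2}{1-cK}+cLK .
\]
Letting $c\downarrow0$ proves (\ref{dual}). The last assertion follows from $\ell^2\le\int a^2/\rho\cdot\int\rho$ and from the choice $\rho=1/K$.
\qed

Suppose that $\#\pi<\infty$. We denote the times and sizes of the orders by $t_j$ and $\alpha_j$. Their lengths $\ell_j:=\int_{\pi_{t_j}}^{\pi_{t_j}+\alpha_j}a_y\,dy$ add up to $\ell(\pi)$. Thanks to the convexity of $U$, the following lower bounds have no error term.

\begin{prop}\label{p-lower}
Assume (H1)--(H3). Let $\pi\in\sA$, $\E\#\pi<\infty$, and $\e>0$. Then
\begin{align}
J(\pi)&\ge J^1(\pi)+\tfrac12\,\E\sum\nolimits_j\ell_j^2,\label{low0}\\
J(\pi)+\e\,\E\#\pi&\ge J^1(\pi)+\sqrt{2\e}\,\E\ell(\pi)+\tfrac12\,\E\sum\nolimits_j(\ell_j-\sqrt{2\e})^2.\label{lowfee}
\end{align}
Moreover, $\E\sum_j\ell_j^2\ge(\E\ell(\pi))^2/n$ if $\E\#\pi\le n$, and $\E\sum_j\ell_j^2\ge R(\pi)^2/n$ if $\#\pi\le n$, a.s.
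\end{prop}

\pf Fix $(x,q)$. The function $f(v):=|\pa_qU(x,q-v)|^{1/2}$ is non-decreasing. Therefore
\[
(C-D)(x,q,\alpha)=\int_0^\alpha vf(v)^2dv\ge\int_0^\alpha f(v)\int_0^vf(w)\,dw\,dv=\frac12\Big(\int_0^\alpha f(v)\,dv\Big)^2 .
\]
This proves (\ref{low0}), and (\ref{lowfee}) follows by completing the square. Next, $(\E\ell)^2\le\E\#\pi\cdot\E\sum_j\ell_j^2$ by the Cauchy--Schwarz inequality.

Finally, suppose that $\#\pi\le n$. Put $\rho_y:=a_y/(n\ell_j)$ if share $y$ belongs to the $j$-th order, and $\rho_y:=0$ for $y\ge\pi_T$. The size of an order is known when it is sent, so $\rho$ is a schedule. It satisfies $\int\rho\le1$ and $\int a^2/\rho=n\sum_j\ell_j^2$, and we conclude by (\ref{dual}).
\qed

We close this section by showing that $a^2$ has an integral modulus of continuity which does not depend on $\pi$. Put $\osc_r(y):=\sup\{|a_z^2-a_y^2|:z\in[0,K],\ |z-y|<r\}$.

\begin{lem}\label{l-osc}
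Assume (H1)--(H3). Then $\displaystyle\lim_{r\downarrow0}\ \sup_{\pi\in\sA}\ \E\int_0^K\osc_r(y)\,dy=0$.
\end{lem}

\pf Fix an integer $p\ge1$, and cut $[0,T]$ at the multiples of $T/p$ and at the times $\tau_i$. Let $\chi_p$ be the largest oscillation of $X$ on one of the pieces. Suppose that $|y-\pi_t|\ge r$ for each cut point $t$, and let $|z-y|<r$. Then either $y,z\ge\pi_T$, or $\theta_y$ and $\theta_z$ lie in the same half-open piece. Thus $\osc_r(y)\le\varpi(r+\chi_p)$. The remaining $y$ form a set of measure at most $2r(p+1+N_T)$. So the expectation is at most
\[
2rL(p+1+\lambda T)+K\,\E\varpi(r+\chi_p).
\]
Now let $r\downarrow0$ and then $p\to\infty$.
\qed

\section{Implementation by Market Orders}\label{s-imp}

In this section we show that any strategy can be carried out according to any schedule, at the cost suggested by Proposition \ref{p-lower}. It is essential that $h_0$ below depends neither on $\pi$ nor on $\rho$.

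\begin{thm}\label{t-imp}
Assume (H1)--(H3). For every $\eta>0$ there is $h_0>0$ with the following property. For all $h\in(0,h_0)$, all $\pi\in\sA$ and all schedules $\rho$ for $\pi$, there exists $\hat\pi\in\sA$ such that
\begin{equation}\label{imp}
\#\hat\pi\le\frac1h\Big(\int_0^K\rho_y\,dy+\eta\Big)\ \mbox{ a.s.},\qquad
J(\hat\pi)\le J^1(\pi)+\frac h2\,\E\int_0^K\frac{a_y^2}{\rho_y}\,dy+\eta h .
\end{equation}
\end{thm}

We need two preparations. The first one regularizes the schedule. For $c>0$ and $K/\delta\in\mathbb N$, we call a schedule \emph{$(c,\delta)$-simple} if $\rho\ge c$ and $\rho$ is constant on each interval $I_l:=[l\delta,(l+1)\delta)$. Its value on $I_l$ is then $\cF_{\theta_{l\delta}}$-measurable.

\begin{lem}\label{l-simple}
Assume (H1)--(H3). Given $c,\eta>0$, there is $\delta>0$ such that for every $\pi\in\sA$ and every schedule $\rho$ one can find a $(c,\delta)$-simple schedule $\tilde\rho$ with
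\[
\int_0^K\tilde\rho_y\,dy\le\int_0^K\rho_y\,dy+cK,\qquad
\E\int_0^K\frac{a_y^2}{\tilde\rho_y}\,dy\le\E\int_0^K\frac{a_y^2}{\rho_y}\,dy+\eta .
\]
\end{lem}

\pf Put $\tilde\rho:=c$ on $I_0$, and $\tilde\rho:=c+\delta^{-1}\int_{I_{l-1}}\rho$ on $I_l$ for $l\ge1$. The first inequality is clear. By Jensen's inequality, for $l\ge1$,
\[
\int_{I_l}\frac{a_y^2}{\tilde\rho_y}\,dy\le\int_{I_{l-1}}\frac{\sup_{I_l}a^2}{c+\rho_z}\,dz\le\int_{I_{l-1}}\Big(\frac{a_z^2}{\rho_z}+\frac{\osc_{2\delta}(z)}c\Big)dz .
\]
The interval $I_0$ contributes at most $L\delta/c$. It remains to apply Lemma \ref{l-osc}.
\qed

The second preparation allows several orders at one instant. An \emph{order list} is an a.s.\ finite sequence of stopping times $t_1\le t_2\le\cdots<T$ with $\cF_{t_j}$-measurable sizes $\alpha_j\ge0$. The orders are executed one after another. We require that the volume stays non-negative and that $\sum_j\alpha_j\le K$. The cost of the list is the sum of the separate costs $C$, plus the terminal penalty.

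\begin{lem}\label{l-list}
Assume (H1)--(H3). For every order list and every $\eta>0$ there is $\hat\pi\in\sA$ such that $\#\hat\pi$ is at most the number of orders in the list, a.s., and $J(\hat\pi)$ exceeds the expected cost of the list by at most $\eta$.
\end{lem}

\pf For $r>0$, send the $j$-th order at time $t_j+jr$. If $(t_j,t_j+jr]$ contains $T$ or some $\tau_i$, cancel this order and all later ones. The retained orders have distinct times and meet the same volumes as before, so they define an element of $\sA$. For a.e.\ $\omega$ nothing is cancelled once $r$ is small. As $X$ is continuous and costs are bounded by $KG$, the claim follows by dominated convergence.
\qed

\noindent{\it Proof of Theorem \ref{t-imp}.} Since $\eta$ is arbitrary, by Lemma \ref{l-simple} it suffices to treat $(c,\delta)$-simple schedules, with $c$ and $\delta$ fixed. Put $H:=h/c$.

We shall construct an order list for each $\xi=(\xi_0,\xi_1,\dots)$ with $\xi_i\in(0,1)$. We write $\langle\cdot\rangle$ for the average over independent uniform $\xi_i$, with $\omega$ held fixed. The state of $\pi$ at the start of epoch $i$ is $(k_i,s_i)$, and that of the list is denoted by $(\hat k_i,\hat s_i)$. Both obey (\ref{dyn}).

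\medskip
{\it Step 1: the kinks.} Let $m\ge1$ be an integer, and let $E=-E$ be a finite set containing $0$ and $K$. They will be chosen in Step 6, independently of $h$, $\pi$ and $\rho$. For $0\le i\le m$, let $B_i$ be the set of all sums of $3^{m-i}$ elements of $E$, with repetitions allowed, and let $A_i:=B_i+B_i$. These finite sets decrease in $i$, and
\begin{equation}\label{sets}
\{0,K\}\subset B_i\subset A_i,\qquad A_{i+1}+E\subset B_i\quad(i<m).
\end{equation}
For $A\subset\R$, we write $(\hat k,\hat s)\preceq_A(k,s)$ if $f(k,s)\ge0$ implies $f(\hat k,\hat s)\ge0$ for each of the functions
\begin{equation}\label{forms}
f(k,s)=\pm(k-b),\quad\pm(s-b),\quad\pm(s-k-b),\qquad b\in A .
\end{equation}

We call epoch $0$ \emph{regular}. Epoch $i\ge1$ is regular if $i\le m$, epoch $i-1$ is regular, and one of the following holds:
\begin{itemize}
\item $\Lambda_i\in E$;
\item both $s_{i-1}+\Lambda_i$ and $s_{i-1}+\Lambda_i-k_i$ are at distance greater than $2mH$ from $A_0$.
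\end{itemize}
Regularity of epoch $i$ is known at time $\tau_i$, and it does not involve $\xi$.

We build the list epoch by epoch, so that $(\hat k_i,\hat s_i)$ depends on $\xi$ only through $\xi_0,\dots,\xi_{i-1}$, and
\begin{align}
&0\le\hat k_i\le\hat s_i\wedge K,\qquad|\hat k_i-k_i|\vee|\hat s_i-s_i|\le iH;\label{ind1}\\
&(\hat k_i,\hat s_i)\preceq_{A_i}(k_i,s_i),\qquad\langle\hat k_i\rangle=k_i,\qquad\langle\hat s_i\rangle=s_i,\qquad\mbox{if epoch $i$ is regular.}\label{ind2}
\end{align}
For $i=0$ the two states coincide, and these properties hold.

\medskip
{\it Step 2: the orders of epoch $i$.} We first divide the shares into cells, in a way that does not depend on $\xi$. Let $P_i:=\delta\mathbb Z\cup B_0\cup(s_i-B_0)$ and $y_0:=k_i$. As long as $y_{j-1}<k_{i+1}$, put
\[
y_j:=\Big(y_{j-1}+\frac h{\rho_{y_{j-1}}}\Big)\wedge\min\{v\in P_i:v>y_{j-1}\}.
\]
The finitely many cells $[y_{j-1},y_j)$ cover $[k_i,k_{i+1})$, and only the last one can extend beyond $k_{i+1}$. No cell has a point of $P_i$ in its interior. Hence $y_j\le s_i\wedge K$, the schedule is constant on each cell, and each cell has length at most $h/\rho\le H$.

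Next we define a non-decreasing map $\psi$ from holdings of $\pi$ to holdings of the list. If the epoch is regular, $\psi$ is the linear interpolation of
\begin{equation}\label{nodes}
k_i\mapsto\hat k_i,\qquad b\mapsto b,\qquad s_i-b\mapsto\hat s_i-b,\qquad b\in B_i .
\end{equation}
We call the points on the left \emph{nodes}. The difference of two nodes is either a constant or one of the functions (\ref{forms}) with $A=A_i$. So by (\ref{ind2}) the map $\psi$ is well defined and non-decreasing on an interval containing $[0,K]$. It is affine on each cell. The interpolation weights do not depend on $\xi$, whence
\begin{equation}\label{meanpsi}
\langle\psi(y)\rangle=y,\qquad\langle\psi'(y)\rangle=1\ \mbox{ a.e.},\qquad\int_0^K|\psi'(y)-1|\,dy\le4m|B_0|H .
\end{equation}
If the epoch is not regular, we put $\psi(y_j):=(y_j+\hat k_i-k_i)\wedge\hat s_i\wedge K$ and interpolate linearly. Then $\psi(y)-y$ is monotone. In both cases, on the closed cells,
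\begin{equation}\label{psi}
\psi(k_i)=\hat k_i,\qquad\psi\le\hat s_i\wedge K,\qquad|\psi(y)-y|\le iH .
\end{equation}

Now let $z_j:=y_{j-1}+\xi_i(y_j-y_{j-1})$. If $z_j<k_{i+1}$, we send an order of size $\psi(y_j)-\psi(y_{j-1})$ at time $\theta_{z_j}$. These orders are feasible by (\ref{psi}).

They are also non-anticipating. Indeed, by induction on $j$, $\theta_{y_{j-1}}$ is a stopping time, and $\rho_{y_{j-1}}$, $y_j$, $z_j$ and $\psi(y_j)$ are known at that time. Thus $\theta_{z_j}$ and $\theta_{y_j}$ are stopping times. The conditions $z_j<k_{i+1}$ and $y_j<k_{i+1}$ say that they occur before the epoch ends.

\medskip
{\it Step 3: the induction.} We have $\hat k_{i+1}=\psi(\hat y)$, where $\hat y$ is an endpoint of the last cell (or $\hat y=k_i$ if there is no cell). The mean of $\hat y$ over $\xi_i$ is $k_{i+1}$. If $k_{i+1}$ is itself an endpoint, then $\hat y=k_{i+1}$ for all $\xi_i$. By (\ref{psi}) we get $|\hat k_{i+1}-k_{i+1}|\le(i+1)H$. Then (\ref{dyn}) gives (\ref{ind1}) for $i+1$.

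Suppose that epoch $i$ is regular. As $\psi$ is affine on the last cell, (\ref{meanpsi}) yields
\begin{equation}\label{meank}
\langle\hat k_{i+1}\rangle=\langle\psi(k_{i+1})\rangle=k_{i+1}.
\end{equation}
No node $v$ is interior to a cell. So $k_{i+1}\ge v$ implies $\hat y\ge v$ and hence $\hat k_{i+1}\ge\psi(v)$. The same holds with the inequalities reversed. In view of (\ref{nodes}) and (\ref{ind2}), this means that
\begin{equation}\label{before}
(\hat k_{i+1},\hat s_i)\preceq_{B_i}(k_{i+1},s_i).
\end{equation}

Suppose that epoch $i+1$ is regular as well, and write $\Lambda=\Lambda_{i+1}$. We claim that
\begin{equation}\label{after}
(\hat k_{i+1},\hat s_i+\Lambda)\preceq_{A_{i+1}}(k_{i+1},s_i+\Lambda).
\end{equation}
If $\Lambda\in E$, this follows from (\ref{before}) and (\ref{sets}). Otherwise, the functions $\pm(k-b)$ are still covered by (\ref{before}). The other functions in (\ref{forms}) exceed $2mH$ in modulus at $(k_{i+1},s_i+\Lambda)$, and they are perturbed by at most $(2i+1)H\le2mH$. So they keep their signs, and (\ref{after}) holds.

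Since $0\in A_{i+1}$, (\ref{after}) shows that the maximum in (\ref{dyn}) is attained by the same term for $\pi$ and for the list. That is, if $s_i+\Lambda\ge k_{i+1}$, then $\hat s_{i+1}=\hat s_i+\Lambda$ for all $\xi$. Otherwise $s_{i+1}=k_{i+1}$, and $\hat s_{i+1}=\hat k_{i+1}$ for all $\xi$. In either case (\ref{meank}) and (\ref{after}) give (\ref{ind2}) for $i+1$.

\medskip
{\it Step 4: the cost of one epoch.} Let $\bar y$ denote the right endpoint of the cell containing $y$. The $j$-th order costs $(\psi(y_j)-\psi(y_{j-1}))\,U(X_{\theta_{z_j}},\hat s_i-\psi(y_j))$. So the mean over $\xi_i$ of the cost of epoch $i$ is
\[
\int\psi'(y)\,U\big(X_{\theta_y},\hat s_i-\psi(\bar y)\big)\,dy .
\]
Here and in the rest of this step, unmarked integrals are over $[k_i,k_{i+1})$. Put
\[
u_y:=U(X_{\theta_y},s_i-y),\qquad w_y:=\hat s_i-\psi(\bar y)-(s_i-y),\qquad
d_y:=U(X_{\theta_y},s_i-y+w_y)-u_y .
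\]
Then $|w_y|\le(2i+1)H$ and $|d_y|\le L|w_y|$. The excess over the $i$-th term of (\ref{J1}) is
\[
e_i:=\int(\psi'(y)-1)\,u_y\,dy+\int\psi'(y)\,d_y\,dy .
\]

If the epoch is not regular, then $\int|\psi'-1|\le2iH$ and $\int\psi'\le K$. Thus
\begin{equation}\label{ebad}
e_i\le(2i+1)H(G+KL).
\end{equation}
Note that this bound involves neither $m$ nor $E$.

Now let the epoch be regular. We denote by $C_1$ a constant depending only on $K$, $L$, $m$ and $E$, which may change from line to line. By (\ref{meanpsi}), the first integral in $e_i$ has average zero, and $\int|\psi'-1|\,|d|\le C_1H^2$. Moreover,
\[
|d_y+a_y^2w_y|\le|w_y|\,\varpi(|w_y|),\qquad\langle w_y\rangle=-(\bar y-y),
\]
the latter by (\ref{ind2}) and (\ref{meanpsi}). Consequently,
\[
\langle e_i\rangle\le\int a_y^2(\bar y-y)\,dy+C_1H\big(H+\varpi(C_1H)\big).
\]
The last cell contributes at most $LH^2$ to this integral. For any other cell $I$,
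\[
\int_Ia_y^2(\bar y-y)\,dy\le\frac{|I|^2}2\sup_Ia^2\le\frac{|I|}2\int_I\big(a_y^2+\osc_H(y)\big)dy .
\]
Since $|I|\le h/\rho\le H$ on $I$, we obtain
\begin{equation}\label{egood}
\langle e_i\rangle\le\frac h2\int\frac{a_y^2}{\rho_y}\,dy+\frac H2\int\osc_H(y)\,dy+C_1H\big(H+\varpi(C_1H)\big).
\end{equation}

\medskip
{\it Step 5: the total cost.} Let $\Omega_0$ be the event that some epoch is not regular. The final holdings of the list differ from $\pi_T$ by at most $(N_T+1)H$. So the two terminal penalties differ by at most $(N_T+1)HG$. Outside $\Omega_0$, the difference of the final holdings has average zero by (\ref{meank}). There the average difference of the penalties is at most $C_1H\varpi(C_1H)$.

We add this to (\ref{ebad}) and (\ref{egood}), sum over the epochs, and use Lemma \ref{l-osc}. This gives
\begin{equation}\label{total}
\E\langle\mbox{cost of the list}\rangle\le J^1(\pi)+\frac h2\,\E\int_0^K\frac{a_y^2}{\rho_y}\,dy+\frac hc\,\E[\Xi\one_{\Omega_0}]+o(h),
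\end{equation}
where $\Xi:=(2G+KL)(N_T+1)^2$ is integrable by (H1). For fixed $m$ and $E$, the term $o(h)$ is uniform in $\pi$ and $\rho$.

\medskip
{\it Step 6: the choice of $m$ and $E$.} Choose $p>0$ such that $\E[\Xi\one_{\Omega'}]\le c\eta/2$ for every event $\Omega'$ with $\PP(\Omega')\le3p$. Let $\nu_{\rm at}$ and $\nu_{\rm na}$ be the atomic and non-atomic parts of $\nu$. The pair $(k_i,s_{i-1})$ is $\cF_{\tau_i-}$-measurable, so it is independent of $\Lambda_i$. Therefore
\[
\PP(\Omega_0)\le\PP(N_T>m)+m\,\nu_{\rm at}(\R\setminus E)+2m|A_0|\sup_{z\in\R}\nu_{\rm na}\big([z-2mH,z+2mH]\big).
\]
We choose $m$ so that the first term is at most $p$, and then $E$ so that the second is at most $p$. The third term tends to $0$ with $h$. Thus for all small $h$, uniformly in $\pi$ and $\rho$, the term with $\Xi$ in (\ref{total}) is at most $\eta h/2$.

\medskip
{\it Step 7: the number of orders.} Consider a cell $I$ of epoch $i$ which is not the last one and does not end in $P_i$. It lies in $[k_i,k_{i+1})$, and $\int_I\rho=h$. Each epoch has at most $C_2:=K/\delta+2|B_0|+2$ other cells. We now delete all orders of the epochs $i\ge h^{-1/2}$. For every $\xi$, the number of remaining orders is at most
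\[
\frac1h\int_0^K\rho_y\,dy+C_2(h^{-1/2}+1).
\]
For small $h$ this is within the first bound of (\ref{imp}). The deletion changes the expected cost by at most
\[
K\,\E\big[G\one_{\{N_T\ge h^{-1/2}\}}\big]\le hK\,\E\big[GN_T^2\one_{\{N_T\ge h^{-1/2}\}}\big]=o(h).
\]
By Fubini's theorem, there is a fixed $\xi$ whose expected cost is at most the average one. Applying Lemma \ref{l-list} to this list, with tolerance $\eta h/4$, completes the proof.
\qed

\section{The Asymptotic Cost}\label{s-main}

The infimum defining $V$ need not be attained in $\sA$ (see Example \ref{ex1}). We therefore define the constants through minimizing sequences. For a bounded function $\Phi:\sA\to[0,\infty)$, put
\[
\Phi_*:=\lim_{r\downarrow0}\ \inf\{\Phi(\pi):\pi\in\sA,\ J^1(\pi)\le V+r\}.
\]
The choices $\Phi=\E\ell$ and $\Phi=R$ define $\ell_*$ and $R_*$. Both refer only to the original problem, in which orders are free. Our main result is the following.

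\begin{thm}\label{t-main}
Assume (H1)--(H3) and $q_0>0$. Then $0<\ell_*\le R_*\le K\sqrt L$, and as $n\to\infty$ and $\e\downarrow0$,
\[
V_n=V+\frac{R_*^2}{2n}+o\Big(\frac1n\Big),\qquad
\bar V_n=V+\frac{\ell_*^2}{2n}+o\Big(\frac1n\Big),\qquad
V^\e=V+\ell_*\sqrt{2\e}+o(\sqrt\e).
\]
\end{thm}

\pf We first show that
\begin{equation}\label{eff}
\begin{aligned}
V_n&=\inf_{\sA}\Big\{J^1+\frac{R^2}{2n}\Big\}+o\Big(\frac1n\Big),\qquad
\bar V_n=\inf_{\sA}\Big\{J^1+\frac{(\E\ell)^2}{2n}\Big\}+o\Big(\frac1n\Big),\\
V^\e&=\inf_{\sA}\big\{J^1+\sqrt{2\e}\,\E\ell\big\}+o(\sqrt\e).
\end{aligned}
\end{equation}
The inequalities ``$\ge$'' hold without error terms, by Proposition \ref{p-lower}. For the opposite ones, fix $\eta>0$ and apply Theorem \ref{t-imp} to an arbitrary $\pi\in\sA$ as follows.

For $V_n$, take $h=(1+\eta)/n$ and any schedule with $\int\rho\le1$. Then $\#\hat\pi\le n$. By (\ref{dual}), for all $n>(1+\eta)/h_0$,
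\[
V_n\le J^1(\pi)+\frac{R(\pi)^2}{2n}+\frac\eta n\Big(\frac{LK^2}2+1+\eta\Big).
\]
For $\bar V_n$, take the same $h$ and $\rho=a/\E\ell(\pi)$, or $\rho=0$ if $\E\ell(\pi)=0$. Then $\E\#\hat\pi\le n$, and we get the same bound with $\E\ell$ in place of $R$. For $V^\e$, take $h=\sqrt{2\e}$ and $\rho=a$. This gives $V^\e\le J^1(\pi)+h\,\E\ell(\pi)+3\eta h/2$. Since $h_0$ does not depend on $\pi$, we may take the infimum over $\pi$, and (\ref{eff}) follows.

Next, for bounded $\Phi\ge0$ we have
\begin{equation}\label{env}
\inf_{\sA}\{J^1+t\Phi\}=V+t\Phi_*+o(t),\qquad t\downarrow0 .
\end{equation}
Indeed, a minimizing sequence for $J^1$ along which $\Phi\to\Phi_*$ shows that the left side is at most $V+t\Phi_*$. Conversely, if $J^1(\pi)>V+t\sup\Phi$, then $J^1(\pi)>V+t\Phi_*$. All other $\pi$ satisfy $\Phi(\pi)\ge\Phi_*-o(1)$, uniformly, by the definition of $\Phi_*$. Now (\ref{eff}) and (\ref{env}) give the three expansions.

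The inequalities $\ell_*\le R_*\le K\sqrt L$ come from Proposition \ref{p-dual}. Suppose that $\ell_*=0$. Since $\ell(\pi)\ge\underline a\,\pi_T$, there is a minimizing sequence with $\pi_T\to0$ in probability. Hence $V\ge\E g(X_T,K)$. On the other hand, consider the strategy which buys $q_0\wedge K$ shares at time $t$ if $\tau_1>t$, and nothing otherwise. Letting $t\uparrow T$ we find
\[
V\le\E g(X_T,K)-\E\Big\{\one_{\{\tau_1>T\}}\int_0^{q_0\wedge K}\big[\pa_yg(X_T,K-v)-U(X_T,q_0-v)\big]dv\Big\}.
\]
The integrand is positive by (H2) and (H3), a contradiction.
\qed

\begin{rem}{\rm
(i) Since $V_n$ is non-increasing, $V_n>V$ for every $n$. Letting $n\to\infty$ also recovers, under our assumptions, the identity $\inf J=\inf J^1$ of \cite{MWZ}.

(ii) By (\ref{J1}), the functional $J^1+\sqrt{2\e}\,\E\ell$ is just $J^1$ with $U$ replaced by $U+\sqrt{2\e|\pa_qU|}$. So, up to $o(\sqrt\e)$, a fee per order acts as an explicit surcharge on the best ask. By (\ref{env}), $\ell_*$ is the one-sided derivative of $V$ with respect to $U$ in the direction $|\pa_qU|^{1/2}$.
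\qed}\end{rem}

\section{Description of Nearly Optimal Strategies}\label{s-desc}

Recall from \cite[\S3]{MWZ} that the equilibrium density of the book at the best ask equals $1/(2|\pa_qU|)$. For a strategy with orders $(t_j,\alpha_j)$, let $\mu_j:=1/(2|\pa_qU(X_{t_j},Q_{t_j})|)$ be this density just before the $j$-th order.

\begin{thm}\label{t-size}
Assume (H1)--(H3) and $q_0>0$. Let $\pi^\e\in\sA$ satisfy $J(\pi^\e)+\e\,\E\#\pi^\e=V^\e+o(\sqrt\e)$. Then, as $\e\downarrow0$,

(i) $J^1(\pi^\e)=V+o(\sqrt\e)$, and both $\e\,\E\#\pi^\e$ and $J(\pi^\e)-J^1(\pi^\e)$ are asymptotic to $\ell_*\sqrt{\e/2}$;

(ii) $\displaystyle\frac1{\E\#\pi^\e}\ \E\sum_j\Big|\frac{\alpha_j}{2\sqrt{\e\mu_j}}-1\Big|\to0$.
\end{thm}

\pf Put $h=\sqrt{2\e}$. By (\ref{lowfee}) and Theorem \ref{t-main},
\[
\big[J^1(\pi^\e)-V\big]+h\big[\E\ell(\pi^\e)-\ell_*\big]+\tfrac12\,\E\sum\nolimits_j(\ell_j-h)^2\le o(h).
\]
In particular $J^1(\pi^\e)\to V$, so that $\liminf\E\ell(\pi^\e)\ge\ell_*$. Hence each of the three terms is $o(h)$. Moreover $\e\,\E\#\pi^\e\le V^\e-V+o(h)$, so $\E\#\pi^\e=O(1/h)$. The Cauchy--Schwarz inequality now gives
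\begin{equation}\label{equal}
\E\sum\nolimits_j|\ell_j-h|\to0 .
\end{equation}
As $\sum_j\ell_j=\ell(\pi^\e)$, it follows that $h\,\E\#\pi^\e\to\ell_*$. Thus the fees are $h\ell_*/2+o(h)$. Subtracting them from the total cost proves (i).

By (\ref{equal}), $\max_j\alpha_j\le\max_j\ell_j/\underline a\to0$ in probability. Therefore
\[
\E\sum_j\Big|\ell_j-\frac{\alpha_j}{\sqrt{2\mu_j}}\Big|\le K\,\E\big[\varpi(\max\nolimits_j\alpha_j)^{1/2}\big]\to0 .
\]
We combine this with (\ref{equal}) and divide by $h\,\E\#\pi^\e$, which tends to $\ell_*>0$. This proves (ii).
\qed

Thus, to first order, the size of a typical order can be read from the top of the book. The horizon, the target, the penalty and the market dynamics determine when orders are sent, but do not enter the rule $\alpha\approx2\sqrt{\e\mu}$.

\section{Examples}\label{s-ex}

Throughout this section $U(x,q)=x+u(q)$, where $u>0$ is convex and $C^1$, with $u'<0$. In the first two examples we assume (H1), that $X_t-\beta t$ is a martingale for a constant $\beta\ge0$, that $\nu$ is carried by $\R_+$, and that $g(x,y)=(x+u(0))y$. Then $S=q_0+Y$ for every strategy. Put $v_y:=(S_{\theta_y}-y)\one_{\{y<\pi_T\}}$. By (\ref{J1}) and optional sampling,
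\begin{equation}\label{J1ex}
J^1(\pi)=K\,\E X_0+\E\int_0^K\big[\beta\theta_y+u(v_y)\big]dy,\qquad a_y=|u'(v_y)|^{1/2}\one_{\{v_y>0\}} .
\end{equation}

\begin{eg}[A martingale price]\label{ex1}{\rm
Let $\beta=0$ and $\zeta:=\int_{(S_T-K)^+}^{S_T}|u'(q)|^{1/2}dq$. We claim that
\[
\ell_*=\E\zeta,\qquad R_*^2=\E[\zeta^2],\qquad\mbox{so that}\qquad n(V_n-\bar V_n)\to\tfrac12{\rm Var}(\zeta).
\]
We always have $v_y\le(S_T-y)^+$. The strategy $\pi^t$ which buys $S_t\wedge K$ shares at time $t$ has $v_y=(S_t-y)^+$, and this tends to $(S_T-y)^+$ as $t\uparrow T$. So by (\ref{J1ex}), a sequence is minimizing if and only if $v_y\to(S_T-y)^+$ in measure. In that case $\ell\to\zeta$ in $L^2$. This gives $\ell_*=\E\zeta$, and $R_*^2\ge\E[\zeta^2]$ by Proposition \ref{p-dual}. For $\pi^t$ the process $a/\ell(\pi^t)$ is a schedule. Hence $R(\pi^t)^2\le\E[\ell(\pi^t)^2]$, and the claim follows.

No strategy attains $V$ here. It would have to buy the first shares before $T$ but after the last jump of $Y$, a.s.
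\qed}\end{eg}

\begin{eg}[A second wave of liquidity]\label{ex2}{\rm
Let $q_0=1$, $K=2$, $\Lambda_i\equiv1$, and $\kappa:=\beta-\lambda|u'(0)|>0$. Put $p:=\PP(\tau_1<T)$ and $\zeta_0:=\int_0^1|u'(q)|^{1/2}dq$. We claim that
\[
\ell_*=\zeta_0(1+p),\qquad R_*=\zeta_0(1+\sqrt p).
\]
Let $\pi^*$ buy one share at time $0$, and another at $\tau_1$ if $\tau_1<T$. We mark its processes with a star. Every strategy has $\theta\ge\theta^*$. The process $(\beta-\kappa)t+u((S_t-y)^+)$ is a submartingale. Also $u(v_y)\ge u((S_{\theta_y}-y)^+)$, with equality for $\pi^*$. Hence (\ref{J1ex}) gives
\begin{equation}\label{stab}
J^1(\pi)\ge J^1(\pi^*)+\kappa\,\E\int_0^2(\theta_y-\theta_y^*)\,dy .
\end{equation}
So $\pi^*$ is optimal, and along any minimizing sequence $\theta\to\theta^*$ in measure, from above. By right continuity, $\E\int a\sqrt{M_\theta}\to\E\int a^*\sqrt{M_{\theta^*}}$ for every bounded martingale $M\ge0$.

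The choice $M=1$ gives $\ell_*$. The choice $M_t=\PP(\tau_1<T|\cF_t)/p$ gives $R_*\ge\zeta_0(1+\sqrt p)$. For the opposite bound, apply (\ref{dual}) to $\pi^*$ and
\[
\rho=\frac{a^*\,(\one_{[0,1)}+\sqrt p\,\one_{[1,2)})}{\zeta_0(1+\sqrt p)} .
\]
This schedule keeps the fraction $\sqrt p/(1+\sqrt p)$ of the orders in reserve for an event of probability $p$. Note that $R_*^2>\zeta_0^2(1+3p)=\E[\ell(\pi^*)^2]>\ell_*^2$.
\qed}\end{eg}

\begin{rem}{\rm
The freedom to choose the times of the orders matters. In Example \ref{ex2}, suppose that orders may be sent only at the dates $jT/n$, where $n\ge2$. If $\theta_{1/2}>T/\sqrt n$, then $\int_0^1\theta_y\,dy\ge T/(2\sqrt n)$. Otherwise the first half share is bought in at most $2\sqrt n$ orders, and $\sum_j\ell_j^2\ge\underline a^2/(8\sqrt n)$. By (\ref{low0}) and (\ref{stab}),
\[
J(\pi)-V\ge n^{-1/2}\,\E\min\big(\kappa T/2,\ \underline a^2/16\big).
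\]
So equally spaced dates cannot achieve the rate $1/n$ here.
\qed}\end{rem}

Our last example shows that the differentiability in (H3) cannot be replaced by convexity.

\begin{eg}[A moving kink]\label{ex3}{\rm
Let $\FF$ be generated by $Y$. Take $q_0=K=1$, $T=2$, $\lambda=1/4$ and $\Lambda_i\equiv-1$. With $\gamma:=u(0)$, put $X_t:=\gamma(3-t\wedge\tau_1)$ and
\[
g(x,r):=\int_{1-r}^1\Big[(x\vee3\gamma)+\gamma+8\gamma\one_{\{\gamma y<3\gamma-x\}}\Big]dy .
\]
This penalty is convex in $r$, and its one-sided derivatives obey the bounds in (H3).

The book is empty from $\tau_1$ on, and before $\tau_1$ a strategy follows a deterministic plan. If share $y$ is planned for time $t<T$, its contribution to $J^1$ is
\[
c_y(t)=e^{-\lambda t}\big[\gamma(3-t)+u(1-y)\big]+\int_0^t\lambda e^{-\lambda s}\big[4\gamma+8\gamma\one_{\{y<s\}}\big]ds .
\]
If it is never to be bought, we set its planned time to $T$, and its contribution is at least $c_y(T)$. We have
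\[
e^{\lambda t}c_y'(t)=-\gamma+\tfrac14\big[\gamma t+\gamma-u(1-y)\big]+2\gamma\one_{\{y<t\}} .
\]
This is at most $-\gamma/4$ for $t<y$, and at least $\gamma$ for $t>y$. Thus $c_y(t)\ge c_y(y)+\kappa|t-y|$ with $\kappa:=\gamma e^{-1/2}/4$, and $V=\int_0^1c_y(y)\,dy$.

With at most $n$ orders, the planned time is constant on each of at most $n+1$ intervals covering $[0,1)$. Hence $J^1(\pi)\ge V+\kappa/(4(n+1))$. The proof of Proposition \ref{p-lower} does not use the differentiability of $g$, so $J(\pi)\ge J^1(\pi)+R(\pi)^2/(2n)$ still holds. Along any subsequence on which $n(V_n-V)$ is bounded, strategies within $n^{-2}$ of $V_n$ are minimizing for $J^1$. We conclude that
\[
\liminf_{n\to\infty}n(V_n-V)\ge\frac{R_*^2}2+\frac\kappa4 .
\]
In this example $X$ depends on $Y$. We do not know whether Theorem \ref{t-main} holds for all convex penalties when $X$ and $Y$ are independent, as they are in \cite{MWZ}.
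\qed}\end{eg}

\end{document}
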